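# Generic Uniqueness for State-Constrained Hamilton-Jacobi-Bellman Equations without Controllability

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study lower semicontinuous solutions of the Hamilton-Jacobi-Bellman equation of an infinite horizon control problem with state constraints. The data are measurable in time and Lipschitz in the state, and satisfy the usual growth and convexity assumptions. No pointing condition or other controllability is required. We prove that the value function is the only weak solution vanishing at infinity in two situations: when the constraint is $\{g\le c\}$, for any continuous $g$ and all but countably many $c$; and when the constraint is a fixed epi-Lipschitz set, almost surely after adding to the dynamics an arbitrarily small smooth random function of time. Exceptions cannot be avoided: in a smooth example, a false solution has at each point of its domain a contact of infinite order with a true value function. On bounded sublevel sets we also obtain, outside countably many levels, an almost everywhere comparison principle with state constraints for degenerate elliptic equations that satisfy Dirichlet comparison and have large constants as supersolutions.

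## 1 Introduction

Consider an optimal control problem whose trajectories must remain in a closed set $A$ with interior $\Omega$. Since the work of Soner [26], its value function has been described as a solution of the Hamilton-Jacobi-Bellman (H-J-B) equation
$$-\partial_tW+\mathscr H(t,x,-\nabla_xW)=0\quad\text{on }(0,\infty)\times\Omega \tag{1}$$
that is a supersolution up to the boundary. Whether these properties determine the value function is the basic question of the theory. For continuous solutions the answer is positive under an *inward pointing condition* [26, 23].

In general the value function is only lower semicontinuous. The appropriate solutions were introduced in [4, 13] and, for time-measurable data, in [17]. With state constraints, their uniqueness was proved under *outward pointing conditions* in [16, 18, 14]. Our starting point is the theorem of Basco and Frankowska [6], which treats time-measurable data, nonsmooth unbounded constraints and an infinite horizon. It rests on an outward pointing condition, and controllability is still assumed in the later works [5, 24].

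Pointing conditions fail in many basic models, and small perturbations do not repair them. For a mechanical system with a constraint on the position, for instance, the control does not enter the normal velocity at all. Known remedies are of two kinds. One may use other structural assumptions, such as Lie bracket conditions [10], convexity [19], or controllability along strata [20]. Alternatively, one may give up uniqueness for (1) and recover the value function by minimality or approximation [27, 7], or from an auxiliary equation in a higher dimension [1].

The purpose of this paper is to show that, generically, equation (1) with Soner's boundary condition needs no controllability at all. Under the measurability, growth, Lipschitz and convexity assumptions (h) of Section 3, we prove the following.

1. For any continuous $g$, uniqueness holds on $A=\{g\le c\}$ for all but countably many $c$ (Theorem 3.3).
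2. If $A$ is a fixed epi-Lipschitz set, uniqueness holds for the dynamics $f+b(t)$ for almost every forcing term $b$. One and the same arbitrarily small smooth random forcing serves for all data (Theorem 3.4).
3. Any countable subset of $(0,1)$ can be the set of exceptional levels in $(0,1)$. Moreover, even for smooth data on a strip, exceptions cannot be eliminated by a stronger pointwise boundary condition on the jets of the solution (Theorem 3.6).

To our knowledge these are the first generic uniqueness theorems for this problem. They do not say whether a particular problem is exceptional, and pointing conditions remain useful for that purpose.

Several ingredients have precedents. The link between uniqueness and interior trajectories is familiar from [3, 27]. The fact that a monotone family has few exceptional parameters underlies generic calmness [9] and the non-fattening of level sets [12]. The sets excluded in Theorem 3.4 are small along lines, in the spirit of [2, 21]. When $A$ is fixed there is no monotone parameter, and we replace it by a countable family of forcing terms, one of which pushes any given trajectory off the boundary on a prescribed bounded time interval.

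Section 2 fixes the notation. The results are stated in Section 3 and proved in Section 4. Section 5 deals with nonconvex and second order equations. The Appendix proves the optimality principles that we use.

## 2 Preliminaries

We write $B(x,r)$ for a closed ball, $\mathbb B=B(0,1)$, and $d_E$ for the distance to a set $E$. The *excess* of $E$ over $E'$ is $e(E,E')=\sup_{z\in E}d_{E'}(z)$, with $e(\emptyset,E')=0$ and $d_\emptyset=+\infty$. Two closed sets have a *contact of infinite order* at a common point $z$ if, for every $j$,
$$e(E\cap B(z,r),E')+e(E'\cap B(z,r),E)=o(r^j)\quad\text{as }r\to0+.$$

For an extended real function $\varphi$, we denote by $\operatorname{dom}\varphi$, $\operatorname{epi}\varphi$ and $\operatorname{cl}\varphi$ its domain, epigraph and lower semicontinuous envelope. The Fréchet subdifferential $\partial_-\varphi(z)$ at $z\in\operatorname{dom}\varphi$ is the set of all $p$ such that $\varphi(z')\ge\varphi(z)+\langle p,z'-z\rangle+o(|z'-z|)$.

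A vector $v$ is *hypertangent* to a closed set $A$ at $x\in A$ if, for some $\varepsilon>0$,
$$y+sw\in A\qquad\forall\,y\in A\cap B(x,\varepsilon),\ w\in B(v,\varepsilon),\ s\in[0,\varepsilon].$$
The set $A$ is *epi-Lipschitz* if it has a hypertangent at every point. The hypertangents at $x$ then form a convex set, namely the interior of the Clarke tangent cone [9, Section 2.4]. Closures of Lipschitz domains and closed convex sets with nonempty interior are epi-Lipschitz.

A function $\Theta:[t_0,t_1]\to\mathbb R$ is *upper absolutely continuous* if $\sum_i(\Theta(\tau_i)-\Theta(s_i))^+$ tends to zero with the total length of the nonoverlapping intervals $[s_i,\tau_i]$. Its positive variation is then absolutely continuous, so $\Theta$ is an absolutely continuous function minus a nondecreasing one. Hence it is differentiable a.e. and
$$\Theta(t_1)-\Theta(t_0)\le\int_{t_0}^{t_1}\Theta'(t)\,dt. \tag{2}$$

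A subset of a Polish space is *coanalytic* if its complement is the projection of a Borel subset of a product with another Polish space. Coanalytic sets are universally measurable and have the Baire property. They are stable under countable unions, countable intersections and continuous preimages [25].

## 3 Main Results

Let $A\subset\mathbb R^n$ be closed, $\Omega=\operatorname{int}A$ and $Q=[0,\infty)\times\mathbb R^n$. Let $U:[0,\infty)\rightsquigarrow\mathbb R^m$ be measurable with nonempty closed values. On $f:Q\times\mathbb R^m\to\mathbb R^n$ and $L:Q\times\mathbb R^m\to\mathbb R$ we impose the following assumptions, which amount to (h)′ of [6].

**(h)**

(i) For each $x$, the maps $f(\cdot,x,\cdot)$ and $L(\cdot,x,\cdot)$ are Lebesgue-Borel measurable, and $L(t,x,u)\ge\phi(t)$ for some $\phi\in L^1(0,\infty)$.

(ii) There is $k\in L^1_{\rm loc}([0,\infty))$ such that, for all $t,x,y$ and $u\in U(t)$,
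$$|f(t,x,u)|+|L(t,x,u)|\le k(t)(1+|x|),$$
$$|f(t,x,u)-f(t,y,u)|+|L(t,x,u)-L(t,y,u)|\le k(t)|x-y|.$$

(iii) For all $(t,x)$, the set $\{(f,L)(t,x,u):u\in U(t)\}$ is closed and its sum with $\{0\}\times[0,\infty)$ is convex.

Requiring these conditions only for a.e. $t$ makes no difference.

A *process* on an interval $I$ is a pair $(x,u)$ with $u$ measurable, $x$ locally absolutely continuous and
$$x'(t)=f(t,x(t),u(t)),\quad u(t)\in U(t)\quad\text{for a.e. }t\in I.$$
It is *feasible* on $I$ if $x(I)\subset A$, and *interior* on $I$ if $x(I)\subset\Omega$. We put $J_s^t(x,u)=\int_s^tL(\tau,x(\tau),u(\tau))\,d\tau$. The value function and the Hamiltonian are
$$V(t_0,x_0)=\inf\{J_{t_0}^\infty(x,u):(x,u)\text{ feasible on }[t_0,\infty),\ x(t_0)=x_0\},$$
$$\mathscr H(t,x,p)=\sup_{u\in U(t)}\big(\langle f(t,x,u),p\rangle-L(t,x,u)\big),$$
with $\inf\emptyset=+\infty$.

**Definition 3.1.** Let $W:Q\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and equal to $+\infty$ for $x\notin A$. Put $P(t)=\operatorname{epi}W(t,\cdot)$. We call $W$ a *weak solution* if the following two conditions hold.

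(a) For all $T,\varepsilon>0$ and all compact $K\subset\mathbb R^{n+1}$, $K'\subset\Omega\times\mathbb R$, there is $\delta>0$ such that
$$\sum_i\big[e(P(t_i)\cap K,P(\tau_i))+e(P(\tau_i)\cap K',P(t_i))\big]<\varepsilon$$
for every finite family of nonoverlapping intervals $[t_i,\tau_i]\subset[0,T]$ of total length less than $\delta$.

(b) For all $t>0$ outside a null set, all $x\in\operatorname{dom}W(t,\cdot)$ and all $(p_t,p_x)\in\partial_-W(t,x)$,
$$-p_t+\mathscr H(t,x,-p_x)\ge0,\quad\text{with equality if }x\in\Omega.$$

We say that $W$ *vanishes at infinity* if, for every process feasible on a half-line $[t_0,\infty)$,
$$\limsup_{t\to\infty}W(t,x(t))\ge0,\qquad\text{and}\qquad\liminf_{t\to\infty}W(t,x(t))\le0\ \text{ if }J_{t_0}^\infty(x,u)<\infty. \tag{3}$$

Under (h), $V$ is always a weak solution vanishing at infinity (Proposition 4.2). We say that *uniqueness holds* for $(f,L,A)$ if it is the only one.

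**Remark 3.2.** This class contains the uniqueness class of [6, Theorem 3.3]. There $P$ is absolutely continuous in both time directions up to the boundary, and the equation is imposed on all regular normals to the epigraph, including the horizontal ones. It is also required there that $\sup_{\operatorname{dom}W(t,\cdot)}|W(t,\cdot)|\to0$ and that $\operatorname{dom}V(t,\cdot)\subset\operatorname{dom}W(t,\cdot)$ for large $t$. These two conditions imply (3). One-sided absolute continuity of tubes goes back to [15].

**Theorem 3.3.** *Assume* (h). *Let $g:\mathbb R^n\to\mathbb R$ be continuous, and let $V^c$ be the value function for the constraint $A_c=\{g\le c\}$. There is a countable set $\mathcal C\subset\mathbb R$ such that, for every $c\notin\mathcal C$:*

*(i) uniqueness holds for $(f,L,A_c)$;*

*(ii) if $A^j$ are closed sets with $A_{c-\varepsilon_j}\subset A^j\subset A_{c+\varepsilon_j}$ and $\varepsilon_j\to0+$, then their value functions epi-converge to $V^c$.*

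Next we keep the constraint fixed and replace $f$ by $f+b$, where $b\in\mathcal X:=L^1_{\rm loc}([0,\infty);\mathbb R^n)$. This preserves (h) and adds the term $-\langle b(t),\nabla_xW\rangle$ to (1).

**Theorem 3.4.** *There is a sequence of nonzero functions $\beta_i\in C_c^\infty((0,\infty);\mathbb R^n)$, depending only on $n$, with the following property. Assume* (h) *and let $A$ be epi-Lipschitz. Then uniqueness holds for $(f+b,L,A)$ for all $b\in\mathcal X\setminus\bigcup_iN_i$, where $N_i$ is a coanalytic set that meets each line parallel to $\beta_i$ in at most countably many points. In particular, uniqueness holds:*

*(i) almost surely for $b=\sum_ia_i\xi_i\beta_i$, where the $\xi_i$ are independent and uniform on $[-1,1]$, and the $a_i>0$ satisfy $\sum_ia_i\|\beta_i\|_\infty<\infty$;*

*(ii) almost surely for every Borel probability on $\mathcal X$ that is quasi-invariant under translations by $C_c^\infty((0,\infty);\mathbb R^n)$;*

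*(iii) on a residual subset of every separable Banach space that contains the $\beta_i$ and embeds continuously in $\mathcal X$.*

**Remarks 3.5.**

(i) Let $A$ be any nonempty closed set. With $g=d_A$, Theorem 3.3 gives uniqueness on $A+c\mathbb B$ for all but countably many $c>0$.

(ii) For sufficiently small $a_i$, the forcing in Theorem 3.4(i) is smooth and bounded by any prescribed positive continuous function. By the Cameron-Martin theorem, part (ii) applies to a Brownian motion multiplied by any smooth positive function of time.

(iii) The assumption on $A$ in Theorem 3.4 cannot simply be omitted. Let $A=[0,\infty)^2\cup(-\infty,0]^2$, $f=u\in2\mathbb B$ and $L=e^{-t}\min\{1,(1+x_1)^+\}$. Whenever $\|b\|_\infty\le1$, a feasible trajectory can lower its cost by passing from the positive quadrant to the negative one, and an interior trajectory cannot. By Proposition 4.2, uniqueness fails for all these $b$.

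**Theorem 3.6.**

*(i) Let $n=1$, $g(x)=|x|$ and $L=0$. For every countable $\mathcal C\subset(0,1)$ there is a bounded measurable $f=f(t)$ such that, for $c\in(0,1)$, uniqueness fails on $A_c$ exactly when $c\in\mathcal C$.*

*(ii) Let $A=\mathbb R\times[0,1]$ and $L=0$. There are a fixed compact control set $U$, a $C^\infty$ dynamics $f$ satisfying* (h)*, and a weak solution $W$ vanishing at infinity, with the following properties.*

- *$W$ differs from $V$ on a nonempty open subset of $(0,\infty)\times\Omega$.*
- *For every $(t_0,x_0)\in\operatorname{dom}W$ there is a $C^\infty$ dynamics $\tilde f$ satisfying* (h)*, equal to $f$ up to some time later than $t_0$, whose value function $\tilde V$ equals $W$ at $(t_0,x_0)$ and whose epigraph has a contact of infinite order with $\operatorname{epi}W$ at $(t_0,x_0,W(t_0,x_0))$.*

**Remark 3.7.** Suppose that a notion of solution tests each point of $\operatorname{dom}W$ using only the data near that point and $\operatorname{epi}W$ up to contact of infinite order. This covers conditions on contingent derivatives, regular or proximal normals, and jets of any order. If the notion accepts the value functions of smooth problems, then it accepts the function $W$ above. Adding a regularity requirement shared by all value functions does not help, because the $W$ we construct is the value function of another smooth problem.

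## 4 Proofs

We extend processes to $[0,\infty)$ whenever convenient, ignoring the constraint. Two standard consequences of (h) will be used repeatedly.

**(C)** Let $b_i\to b$ in $\mathcal X$, and let $(x_i,u_i)$ be processes for $f+b_i$ whose graphs meet a fixed bounded subset of $Q$. Then there is a process $(x,u)$ for $f+b$ such that, along a subsequence, $x_i\to x$ locally uniformly and
$$J_s^t(x,u)\le\liminf_iJ_{s_i}^t(x_i,u_i)\qquad\text{whenever }s_i\to s<t\le\infty.$$
This follows from Gronwall's lemma, the Dunford-Pettis and Mazur theorems, and measurable selection. The bound $L\ge\phi$ handles $t=\infty$.

**(D)** Let $(y,u)$ be a process and $(s_i,z_i)\to(s,y(s))$. The trajectories with control $u$ through $(s_i,z_i)$ converge to $y$ locally uniformly, and their running costs converge in $L^1_{\rm loc}$.

The next result is proved in the Appendix.

**Proposition 4.1.** *Assume* (h). *A lower semicontinuous $W:Q\to\mathbb R\cup\{+\infty\}$, equal to $+\infty$ for $x\notin A$, is a weak solution if and only if both of the following hold.*

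(P1) *From each $(t_0,x_0)\in\operatorname{dom}W$ starts a feasible process such that $W(t,x(t))+J_{t_0}^t(x,u)\le W(t_0,x_0)$ for all $t\ge t_0$.*

(P2) *Every process that is interior on $[t_0,t_1]$ satisfies $W(t_0,x(t_0))\le J_{t_0}^{t_1}(x,u)+W(t_1,x(t_1))$.*

For $0<T<\infty$, define $V_T(t_0,x_0)$ like $V(t_0,x_0)$, with the additional requirement that $x(t)\in\Omega$ whenever $t_0\le t\le T$. Define $V_\infty$ using processes that are interior on $[t_0,\infty)$. Then $V_T$ is nondecreasing in $T$, $V\le V_T\le V_\infty$, and $V_T=V$ for $t>T$.

**Proposition 4.2.** *Assume* (h). *The functions $V$ and $\operatorname{cl}V_T$, $T<\infty$, are weak solutions vanishing at infinity. Every such solution $W$ satisfies*
$$V\le W\le\operatorname{cl}V_\infty. \tag{4}$$
*Moreover, the following statements are equivalent:*

*(i) uniqueness holds;*

*(ii) $\operatorname{cl}V_T=V$ for every $T<\infty$;*

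*(iii) $\operatorname{cl}V_\infty=V$.*

*Proof.* By (C), $V$ is lower semicontinuous and optimal processes exist at the points of $\operatorname{dom}V$. Dynamic programming gives (P1) and (P2). Along a feasible process we have $\int_t^\infty\phi\le V(t,x(t))\le J_t^\infty(x,u)$, which gives (3).

Put $W_T=\operatorname{cl}V_T$. Then $W_T\ge V$, with equality for $t>T$, so $W_T$ satisfies (3). Let $(t_0,x_0)\in\operatorname{dom}W_T$. Choose processes $(x_i,u_i)$ admissible for $V_T$, starting at points $(t_i,z_i)\to(t_0,x_0)$, with costs tending to $W_T(t_0,x_0)$. For $t>t_0$ and large $i$,
$$W_T(t,x_i(t))+J_{t_i}^t(x_i,u_i)\le J_{t_i}^\infty(x_i,u_i).$$
Hence (C) yields (P1).

To prove (P2), let $(y,u)$ be interior on $[t_0,t_1]$, with $t_0<t_1$ and $W_T(t_1,y(t_1))<\infty$. Choose processes admissible for $V_T$, starting at points $(s_i,z_i)\to(t_1,y(t_1))$, with costs tending to $W_T(t_1,y(t_1))$. Extend them backward to $t_0$ using the control $u$. By (D), the added pieces are interior for large $i$. We obtain processes $(y_i,u_i)$ on $[t_0,\infty)$, admissible for $V_T$, such that
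$$y_i\to y\text{ locally uniformly on }[t_0,t_1),\qquad J_{t_0}^\infty(y_i,u_i)\to J_{t_0}^{t_1}(y,u)+W_T(t_1,y(t_1)). \tag{5}$$
Since $W_T$ is lower semicontinuous, (P2) follows.

Now let $W$ be any weak solution satisfying (3). Letting $t\to\infty$ in (P1) along a suitable sequence gives $W\ge V$. Applying (P2) and (3) to interior processes of finite cost gives $W\le V_\infty$. As $W$ is lower semicontinuous, (4) holds. So far we have (iii)⇒(i)⇒(ii).

Assume (ii). We use a diagonal construction similar to that of [22]. Fix $(t_0,x_0)\in\operatorname{dom}V$, $q>V(t_0,x_0)$ and $\varepsilon\in(0,1)$, and put $T_j=t_0+j+1$. There is a feasible process $(x_1,u_1)$ on some $[\tau,\infty)$, interior on $[\tau,T_1]$, with cost less than $q$ and $|(\tau,x_1(\tau))-(t_0,x_0)|<\varepsilon$.

Suppose that, for each $i\le j$, the process $(x_i,u_i)$ is feasible on $[\tau,\infty)$, interior on $[\tau,T_i]$, and has cost less than $q$. Let $\delta_j>0$ be the minimum of $\varepsilon$ and of the distances from $x_i([\tau,T_i])$ to $\mathbb R^n\setminus\Omega$, $i\le j$. Apply (5) to $(x_j,u_j)$ on $[\tau,T_j]$, with $T=T_{j+1}$. Since
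$$W_{T_{j+1}}(T_j,x_j(T_j))=V(T_j,x_j(T_j))\le J_{T_j}^\infty(x_j,u_j),$$
we get a feasible process $(x_{j+1},u_{j+1})$, interior on $[\tau,T_{j+1}]$, with cost less than $q$ and
$$|x_{j+1}-x_j|\le2^{-j-1}\delta_j\quad\text{on }[\tau,T_{j-1}].$$
By (C), the limit $x$ is the trajectory of a process with cost at most $q$. We have $|x-x_j|\le\delta_j/2$ on $[\tau,T_{j-1}]$, so this process is interior on $[\tau,\infty)$. It starts within $2\varepsilon$ of $(t_0,x_0)$, which proves (iii). □

**Lemma 4.3.** *Let $(w_c)_{c\in\mathbb R}$ be extended real functions on a separable metric space, nonincreasing in $c$. For all but countably many $c$,*
$$\operatorname{cl}\Big(\inf_{c'<c}w_{c'}\Big)=\operatorname{cl}w_c=\sup_{c'>c}\operatorname{cl}w_{c'}.$$

*Proof.* For $O$ in a countable base of the topology and $q\in\mathbb Q$, put $\gamma(O,q)=\inf\{c:\inf_Ow_c<q\}$. Let $c$ differ from all these numbers. If $\inf_Ow_c<q$, then $c>\gamma(O,q)$, so $\inf_Ow_{c'}<q$ for some $c'<c$. If $\inf_Ow_c\ge q$, then $c<\gamma(O,q)$, so $\inf_Ow_{c'}\ge q$ for some $c'>c$. Together with monotonicity, these two implications give the two equalities. □

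*Proof of Theorem 3.3.* Apply Lemma 4.3 to $w_c=V^c$, and let $c$ be nonexceptional. For $c'<c$ we have $A_{c'}\subset\operatorname{int}A_c$, hence $V^c_\infty\le V^{c'}$. Therefore $\operatorname{cl}V^c_\infty=V^c$, and Proposition 4.2 gives (i).

In (ii), the lower epi-limit is at least $V^{c'}$ for each $c'>c$. The upper epi-limit is lower semicontinuous and at most $V^{c'}$ for each $c'<c$. By Lemma 4.3, both limits equal $V^c$. □

We now define the functions $\beta_i$. Fix $\chi\in C^\infty(\mathbb R)$ equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. For positive integers $\lambda,S$, let
$$w_{\lambda,S}(t)=\exp\Big(-\lambda t-\frac1{S-t}\Big)\ \text{ for }t<S,\qquad w_{\lambda,S}(t)=0\ \text{ for }t\ge S.$$
Let $(\beta_i)$ enumerate the nonzero functions of the form
$$\chi(jt)\,(w_{\lambda,S}\,\nu)'(t), \tag{6}$$
where $j,\lambda,S$ are positive integers and $\nu$ is an $\mathbb R^n$-valued polynomial with rational coefficients.

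**Lemma 4.4.** *Assume* (h) *and let $A$ be epi-Lipschitz. Let $(x,u)$ be feasible for $f+b$ on $[t_0,\infty)$, with $t_0>0$, and let $S>t_0$ be an integer. Then there is an index $i$ such that, for all small $s>0$, the dynamics $f+b+s\beta_i$ has a process $(x_s,u)$ that is interior on $[t_0,S)$ and equal to $(x,u)$ on $[S,\infty)$. Moreover, $x_s\to x$ uniformly as $s\to0+$.*

*Proof.* The pairs $(y,v)$ with $v$ hypertangent at $y$ form a relatively open subset of $A\times\mathbb R^n$ with nonempty convex sections. A partition of unity gives a continuous $\nu$ such that $\nu(t)$ is hypertangent at $x(t)$ for all $t\in[t_0,S]$. By openness we may take $\nu$ to be a nonzero polynomial with rational coefficients.

By compactness there is $r>0$ such that $x(t)+\sigma B(\nu(t),2r)\subset A$ for all $t\in[t_0,S]$ and $\sigma\in[0,r]$. Thus
$$x(t)+\sigma B(\nu(t),r)\subset\Omega\qquad\forall\,t\in[t_0,S],\ \sigma\in(0,r]. \tag{7}$$
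Put $M=\max_{[t_0,S]}|\nu|\cdot\exp\int_0^Sk$. By the absolute continuity of the integral, we can choose an integer $\lambda$ so large that
$$M\int_t^Sk(\tau)e^{-\lambda(\tau-t)}d\tau\le r\qquad\forall\,t\in[t_0,S].$$
Write $w=w_{\lambda,S}$, and let $\beta_i$ be the function (6) with $j\ge1/t_0$. Then $\beta_i=(w\nu)'$ on $[t_0,\infty)$.

Let $x_s$ be the trajectory of $f+b+s\beta_i$ with control $u$ and $x_s(S)=x(S)$. It equals $x$ on $[S,\infty)$, where $\beta_i$ vanishes. On $[t_0,S]$, the function $z=(x_s-x)/s$ satisfies
$$|z(t)-w(t)\nu(t)|\le\int_t^Sk(\tau)|z(\tau)|\,d\tau.$$
Since $w$ is nonincreasing, Gronwall's lemma gives $|z|\le Mw$. Inserting this bound and using $w(\tau)\le w(t)e^{-\lambda(\tau-t)}$ for $\tau\ge t$, we get $|z-w\nu|\le rw$. Hence
$$x_s(t)\in x(t)+sw(t)B(\nu(t),r).$$
As $0<w\le1$ on $[t_0,S)$, the conclusion follows from (7) for $0<s\le r$. □

*Proof of Theorem 3.4.* A superscript $b$ will refer to the dynamics $f+b$. Consider the countable family of sets
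$$G=G(O,q,T)=\{b\in\mathcal X:\inf_OV_T^b<q\}.$$
Here $q\in\mathbb Q$, $T$ is a positive integer, and $O$ is an open ball with rational center and radius whose closure lies in $(0,T)\times\mathbb R^n$.

Each $G$ is Borel. Indeed, exhaust $O$ by an increasing sequence of closed balls $O_j$. Let $G_j$ be the set of $b$ admitting a feasible process that starts in $O_j$, has cost at most $q-1/j$, and stays at distance at least $1/j$ from $\mathbb R^n\setminus\Omega$ until time $T$. By (C) each $G_j$ is closed, and $G=\bigcup_jG_j$.

Define
$$N_i(G)=\{b\notin G:\ b+s\beta_i\in G\text{ for all sufficiently small }s>0\},\qquad N_i=\bigcup_GN_i(G).$$
For each $j$, the condition that $b+s\beta_i\in G$ for all $s\in(0,1/j)$ is coanalytic. Hence $N_i$ is coanalytic.

Fix $b$ and $G$, and let $\Sigma=\{\sigma\in\mathbb R:b+\sigma\beta_i\in N_i(G)\}$. Every point of $\Sigma$ is the left endpoint of an open interval disjoint from $\Sigma$. These intervals are pairwise disjoint, so $\Sigma$ is countable. Thus $N_i$ meets every line parallel to $\beta_i$ in a countable set.

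Let $b\notin\bigcup_iN_i$. Take $(t_0,x_0)\in\operatorname{dom}V^b$ with $t_0>0$, a rational $q>V^b(t_0,x_0)$, an integer $T>t_0$, and a ball $O\ni(t_0,x_0)$ as above. Apply Lemma 4.4, with $S=T+1$, to an optimal process. The costs of $(x_s,u)$ converge to $V^b(t_0,x_0)$, so
$$b+s\beta_i\in G(O,q,T)\quad\text{for all small }s>0.$$
Since $b\notin N_i$, it follows that $b\in G(O,q,T)$. As $O$ and $q$ are arbitrary, $\operatorname{cl}V_T^b(t_0,x_0)=V^b(t_0,x_0)$. By monotonicity in $T$, this holds for all $T<\infty$.

If $t_0=0$, we follow an optimal trajectory $x$ and obtain
$$\operatorname{cl}V_T^b(0,x_0)\le\liminf_{t\to0+}V^b(t,x(t))=V^b(0,x_0).$$
Outside $\operatorname{dom}V^b$ both functions are infinite. Proposition 4.2 now gives uniqueness.

It remains to show that each $N_i$ is negligible in the three stated senses. For (i), the map $(\xi_j)_j\mapsto b$ is continuous on $[-1,1]^{\mathbb N}$, and we apply Fubini's theorem in the variable $\xi_i$. For a probability $\mathbb P$ as in (ii), Fubini's theorem gives $\int_0^1\mathbb P(N_i-s\beta_i)\,ds=0$. Hence $\mathbb P(N_i)=0$ by quasi-invariance. For (iii), write the space as the direct sum of $\mathbb R\beta_i$ and a closed hyperplane. The trace of $N_i$ has the Baire property and countable sections, so it is meager by the Kuratowski-Ulam theorem. □

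*Proof of Theorem 3.6.* (i) Write $\mathcal C=\{c_j\}$. Let $R:[0,\infty)\to[0,2]$ be the generalized inverse of
$$[0,2]\ni z\mapsto2-z+\sum_{2c_j>z}2^{-j},$$
extended by zero. It is nonincreasing and 1-Lipschitz, with $R(0)=2$. It takes a value $2c\in(0,2)$ on a nontrivial interval exactly when $c\in\mathcal C$.

Put $f=R'$. The trajectory from $(t,x)$ has range $[x-R(t),x]$. Thus $V^c$ and $V^c_\infty$ vanish, respectively, on
$$\{R(t)-c\le x\le c\}\qquad\text{and}\qquad\{R(t)-c<x<c\},$$
and are infinite elsewhere. The first set is the closure of the second exactly when $c\notin\mathcal C$. Proposition 4.2 concludes the proof of (i).

(ii) The idea is to make the constraint impose, along the boundary, a differential equation without uniqueness.

*Step 1: the data.* Let $\omega:\mathbb R\to[0,1]$ be continuous, positive except at $0$, and equal to $|\xi|\log^2|\xi|$ near $0$. Then $\Psi(\xi)=\int_0^\xi d\eta/\omega(\eta)$ is an increasing homeomorphism of $\mathbb R$, and
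$$|\Psi^{-1}(r)|=e^{-1/|r|}\quad\text{for small }r\ne0. \tag{8}$$
Choose a smooth $\kappa:\mathbb R^2\to[0,1]$ with bounded derivatives whose zero set is the graph of $\omega$. A series of bump functions with small coefficients will do. Let $\rho\in C^\infty(\mathbb R)$ be positive on $(0,1)$ and zero elsewhere, with $\int\rho=1$.

The control is $u=(v,w,\lambda)$, with $v\in\mathbb B\subset\mathbb R^2$, $w\in[0,1]^3$ and $\lambda$ in the unit simplex of $\mathbb R^3$. For $\theta\in\{0,1\}$ and $a\in\mathbb R$, set
$$f^{\theta,a}=\rho(t)v+\theta\rho(t-2)\sum_{i=1}^3\lambda_i\big(w_i,\kappa(x_1,w_i)\big)+\rho(t-4)\Big(0,\,1+\frac{(x_1-a)^2}{1+(x_1-a)^2}\Big).$$
By Carathéodory's theorem the velocity sets are convex, so (h) holds. The value function $V^{\theta,a}$ takes only the values $0$ and $+\infty$. Let $D^{\theta,a}(t)$ be its domain at time $t$.

*Step 2: the domains.* The last term of the dynamics forces $x(4)=(a,0)$. In particular $D^{0,0}(t)=\{0\}$ for $t\in[1,4]$.

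Let $\theta=1$. On $[1,4]$, the coordinate $x_2$ of a feasible trajectory is nonnegative and nondecreasing, and it ends at $0$. It therefore vanishes identically, which is possible precisely when
$$x_1'=\sigma'(t)\,\omega(x_1),\qquad\text{where }\sigma(t)=\int_0^t\rho(s-2)\,ds.$$
The solutions of this equation are the curves along which $\Psi(x_1)$ increases at rate $\sigma'$, except for an arbitrary pause at $0$. So if $\Psi(a)=1-\sigma_0$ with $\sigma_0\in[0,1]$, then for $t\in[1,4]$,
$$D^{1,a}(t)=\begin{cases}\{(\xi,0):\sigma(t)-\sigma_0\le\Psi(\xi)\le0\}&\text{if }\sigma(t)\le\sigma_0,\\[2pt] \{(\xi,0):\Psi(\xi)=\sigma(t)-\sigma_0\}&\text{if }\sigma(t)\ge\sigma_0.\end{cases} \tag{9}$$

*Step 3: the false solution.* Take $f=f^{1,0}$, so that $V=V^{1,0}$, and let $W=V^{0,0}$. The set $D^{1,0}(1)$ is a nontrivial segment, whereas $D^{0,0}(1)=\{0\}$. For $t<1$,
$$D^{\theta,0}(t)=A\cap\Big(D^{\theta,0}(1)+\Big(\int_t^1\rho\Big)\mathbb B\Big).$$
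Hence $W\ne V$ on a nonempty open subset of $(0,1)\times\Omega$. Also $W=V$ for $t\ge3$, so (3) holds.

Feasible trajectories of $f^{0,0}$ on half-lines rest at the origin during $[1,4]$. They are therefore trajectories of $f$ as well, which gives (P1).

Consider an interior process of $f$ that ends in $\operatorname{dom}W$ at time $t_1$. Since $0\notin\Omega$, we have $t_1\notin[1,4]$. If $t_1>4$, the process cannot be defined at time $4$, because dynamic programming would give $x(4)=0$. So its time interval avoids $[1,4]$, and it is a process of $f^{0,0}$. This gives (P2), and $W$ is a weak solution.

*Step 4: contact.* Let $(t_0,x_0)\in\operatorname{dom}W$. If $t_0<2$, take $\tilde f=f^{0,0}$. If $t_0>3$, take $\tilde f=f$. In both cases $\tilde V=W$ near $(t_0,x_0)$.

If $t_0\in[2,3]$, then $x_0=0$. Take $\tilde f=f^{1,a}$ with $\Psi(a)=1-\sigma(t_0)$; it equals $f$ up to time $4$. By (8) and (9), $D^{1,a}(t_0)=\{0\}$ and
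$$\emptyset\ne D^{1,a}(t)\subset\exp\Big(-\frac1{\|\rho\|_\infty|t-t_0|}\Big)\mathbb B$$
for $t\ne t_0$ close to $t_0$. Since $\operatorname{dom}W(t,\cdot)=\{0\}$ for these $t$, the epigraphs have a contact of infinite order. □

## 5 Nonconvex and Second Order Equations

A version of Theorem 3.3 holds with no underlying control problem. Consider
$$F(x,u,Du,D^2u)=0, \tag{10}$$
where $F$ is defined for all $x\in\mathbb R^n$, continuous and degenerate elliptic. We use viscosity sub- and supersolutions as in [11], and assume:

**(E)** For every bounded open set $O$:

(i) if $u$ and $-v$ are real valued and upper semicontinuous on $\overline O$, $u$ is a subsolution and $v$ a supersolution in $O$, and $u\le v$ on $\partial O$, then $u\le v$ in $O$;

(ii) $F(\cdot,M,0,0)\ge0$ on $O$ for all large $M$.

By [11, Theorem 3.3 and Example 3.6], (E) holds for Isaacs equations with a positive discount whose drift, diffusion coefficient and cost are bounded and Lipschitz in $x$, uniformly in the controls.

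Let $\mathcal S_c$ be the set of lower semicontinuous $v:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ with $\operatorname{dom}v\subset A_c=\{g\le c\}$ that satisfy the supersolution inequality at every point of $\operatorname{dom}v$. This is Soner's boundary condition. The comparison theorems of [28, 8] need additional assumptions at the boundary, on the data or on the solutions. The next one does not.

**Theorem 5.1.** *Assume* (E)*, and let $g$ be continuous with bounded sublevel sets. For all but countably many $c$ the following holds. If $u:\{g<c\}\to\mathbb R$ is an upper semicontinuous subsolution of (10), extended by $+\infty$, and $v\in\mathcal S_c$, then*
$$\operatorname{cl}u\le v\ \text{ on }\mathbb R^n,\qquad u\le v\ \text{ a.e. in }\{g<c\}.$$

*Proof.* We first show that, for every $c$ and every such $u$,
$$u\le v'\qquad\forall\,v'\in\mathcal S_{c'},\ c'<c. \tag{11}$$
Let $O=\{g<c''\}$ with $c'<c''<c$. If $O$ is empty, then $v'\equiv+\infty$. Otherwise take $M\ge\max_{\overline O}u$ as in (E)(ii). Then $\min\{v',M\}$ is a supersolution in $O$ and equals $M$ on $\partial O$. By (E)(i), $u\le v'$ in $O$. Outside $O$ we have $v'=+\infty$, so (11) holds.

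The sets $\mathcal S_c$ increase with $c$. Apply Lemma 4.3 to their pointwise infima $w_c$. For nonexceptional $c$, (11) gives $\operatorname{cl}u\le\operatorname{cl}w_c\le v$.

Next let $m_c$ be the essential infimum of $\mathcal S_c$, that is, the infimum of a countable subfamily such that $m_c\le v$ a.e. for each $v\in\mathcal S_c$. The function
$$c\mapsto\int_{\mathbb R^n}\arctan(m_c(x))\,e^{-|x|^2}dx$$
is nonincreasing, so it is continuous outside a countable set. At a continuity point, $\inf_jm_{c-1/j}=m_c$ a.e. Then (11) gives $u\le m_c\le v$ a.e. □

A bounded $w:A_c\to\mathbb R$ is a *discontinuous constrained solution* if its upper envelope $w^*$ is a subsolution in $\{g<c\}$ and its lower envelope $w_*$, extended by $+\infty$, belongs to $\mathcal S_c$. Applying Theorem 5.1 to the envelopes of two such solutions gives the following.

**Corollary 5.2.** *Under the assumptions of Theorem 5.1, for all but countably many $c$, every discontinuous constrained solution is continuous at almost every point of $\{g<c\}$. Any two of them coincide a.e. in $\{g<c\}$ and have the same lower envelope on $A_c$.*

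## Appendix

Put
$$h(t,x,p)=-\mathscr H(t,x,-p)=\min_{u\in U(t)}\big(\langle p,f(t,x,u)\rangle+L(t,x,u)\big).$$
Condition (b) of Definition 3.1 reads $p_t+h(t,x,p_x)\le0$, with equality in $\Omega$. By (h), $h$ is locally integrable in $t$, and
$$|h(t,x,p)-h(t,y,p')|\le k(t)\big[(1+|p|)|x-y|+(1+|y|)|p-p'|\big]. \tag{12}$$

**Lemma A.1.** *There is a set $\mathcal R\subset(0,\infty)$ of full measure, consisting of Lebesgue points of $k$, with the following property. Let $t\in\mathcal R$ and $z,p\in\mathbb R^n$. Every process with $y(t)=z$ satisfies $|y(s)-z|=O(|s-t|)$ and*
$$\liminf_{s\to t}\frac{\langle p,y(s)-z\rangle+J_t^s(y,u)}{s-t}\ge h(t,z,p).$$
*For at least one such process, which we call minimizing, the quotient converges to $h(t,z,p)$.*

*Proof.* Let $\mathcal R$ be the set of common Lebesgue points of $k$ and of the functions $h(\cdot,z,p)$ with $z,p$ rational. By (12), they are Lebesgue points of $h(\cdot,z,p)$ for all $z,p$. The first estimate follows from the growth bound. By the Lipschitz bound, the quotient differs by $o(1)$ from the mean of
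$$\langle p,f(\tau,z,u(\tau))\rangle+L(\tau,z,u(\tau))$$
between $t$ and $s$. This expression is at least $h(\tau,z,p)$, with equality for a measurable selection of minimizers. □

*Proof of Proposition 4.1.* Suppose first that (P1) and (P2) hold, and let $t<\tau\le T$.

If $(z,v)\in P(t)\cap K$, the process given by (P1) satisfies $(x(\tau),v-J_t^\tau)\in P(\tau)$. If $(z,v)\in P(\tau)\cap K'$ and $\tau-t$ is small enough, depending only on $K'$ and $T$, then any process with $x(\tau)=z$ is interior on $[t,\tau]$. By (P2), $(x(t),v+J_t^\tau)\in P(t)$. Both excesses are thus bounded by a constant times $\int_t^\tau k$, and (a) follows.

Let $t\in\mathcal R$ and $(p_t,p)\in\partial_-W(t,z)$. Along the process of (P1), for $s>t$,
$$p_t(s-t)+\langle p,x(s)-z\rangle+J_t^s(x,u)\le o(|s-t|).$$
Lemma A.1 gives $p_t+h(t,z,p)\le0$. If $z\in\Omega$, then (P2) yields the same displayed inequality for $s<t$ along a minimizing process. Dividing by $s-t<0$, we get $p_t+h(t,z,p)\ge0$. This proves (b).

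Conversely, let $W$ be a weak solution. We combine inf-convolution, as in [4], with a minimization over reachable points, as in [17]. Below, $\alpha$ is a large parameter. Constants denoted by $C$ are independent of $\alpha$, while $C_\alpha$ may depend on it.

*Step 1.* Let $w_0=W(t_0,x_0)<\infty$ and $t_1>t_0$. We show that some process from $(t_0,x_0)$, not necessarily feasible, satisfies
$$W(t_1,y(t_1))+J_{t_0}^{t_1}(y,u)\le w_0. \tag{13}$$
All these processes remain in a ball $R\mathbb B$ on $[t_0,t_1]$. Put $m(t)=\alpha\exp(-2\int_{t_0}^tk)$ and
$$\Theta(t)=\min\Big\{w_0+1,\ \inf\Big[W(t,x)+\frac{m(t)}2|x-y(t)|^2+J_{t_0}^t(y,u)\Big]\Big\}.$$
The infimum is over $x\in(R+2)\mathbb B$ and all processes from $(t_0,x_0)$. Clearly $\Theta(t_0)\le w_0$.

Suppose that $\Theta(t)<w_0+1$. By (C), the infimum is attained at some $(x,y,u)$. Since $W$ is bounded below on compact sets,
$$d:=|x-y(t)|\le C\alpha^{-1/2}\le1,$$
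and $(x,W(t,x))$ lies in a compact set $K$ independent of $t$ and $\alpha$.

Let $\tau>t$, and suppose that $\eta=e(P(t)\cap K,P(\tau))\le1$. Testing $\Theta(\tau)$ with $(y,u)$ and a point of $P(\tau)$ nearest to $(x,W(t,x))$ gives
$$\Theta(\tau)-\Theta(t)\le C_\alpha\Big(\eta+\int_t^\tau k\Big).$$
This inequality is trivial when $\Theta(t)=w_0+1$. By (a), $\Theta$ is upper absolutely continuous.

Let $t\in\mathcal R\cap(t_0,t_1)$ be a time at which (b) holds and $\Theta$ is differentiable. If $\Theta(t)=w_0+1$, then $\Theta'(t)=0$. Otherwise take $(x,y,u)$ as above and put $p=m(t)(y(t)-x)$. After time $t$, replace $(y,u)$ by a minimizing process for $(t,y(t),p)$. By Lemma A.1, for $s$ on either side of $t$,
$$\langle p,y(s)-y(t)\rangle+J_t^s(y,u)\le h(t,y(t),p)(s-t)+o(|s-t|).$$
For $(s,x')$ near $(t,x)$ we have
$$W(s,x')\ge\Theta(s)-\frac{m(s)}2|x'-y(s)|^2-J_{t_0}^s(y,u),$$
with equality at $(t,x)$. Expanding the right-hand side shows that
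$$\Big(\Theta'(t)-\tfrac12m'(t)d^2-h(t,y(t),p),\ p\Big)\in\partial_-W(t,x).$$
Hence, by (b) and (12),
$$\Theta'(t)\le-k(t)m(t)d^2+k(t)(1+m(t)d)\,d=k(t)d\le C\alpha^{-1/2}k(t).$$
By (2), $\Theta(t_1)\le w_0+C\alpha^{-1/2}$. Letting $\alpha\to\infty$ and using (C) and the lower semicontinuity of $W$, we obtain (13).

*Step 2.* Apply Step 1 successively between the points of the grid $t_0+2^{-i}\mathbb N$. This gives a process on $[t_0,\infty)$ that satisfies the inequality of (P1) at all grid points. Let $i\to\infty$ and use (C). The limit process satisfies the inequality on a dense set of times, hence at all times by lower semicontinuity. It is feasible because $W$ is finite along it. This proves (P1).

*Step 3.* Let $(y,u)$ be interior on $[t_0,t_1]$, with $w_1=W(t_1,y(t_1))<\infty$. Choose $r>0$ such that $E=y([t_0,t_1])+2r\mathbb B\subset\Omega$. Now put $m(t)=\alpha\exp(2\int_{t_0}^tk)$ and
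$$\Theta(t)=\min\Big\{w_1+1,\ \min_{x\in E}\Big[W(t,x)+\frac{m(t)}2|x-y(t)|^2\Big]-J_t^{t_1}(y,u)\Big\}.$$
Then $\Theta(t_1)\le w_1$. Whenever $\Theta(t)<w_1+1$, a minimizer $x$ satisfies $d=|x-y(t)|\le C\alpha^{-1/2}\le r$, and $(x,W(t,x))$ lies in a fixed compact set $K'\subset\Omega\times\mathbb R$.

As in Step 1, if $t<\tau$ and $\eta=e(P(\tau)\cap K',P(t))\le r$, then
$$\Theta(t)-\Theta(\tau)\le C_\alpha\Big(\eta+\int_t^\tau k\Big).$$
So $-\Theta$ is upper absolutely continuous.

For a.e. $t$ with $\Theta(t)<w_1+1$, the same expansion, with $p=m(t)(y(t)-x)$, gives
$$\Big(\Theta'(t)-\tfrac12m'(t)d^2-\langle p,y'(t)\rangle-L(t,y(t),u(t)),\ p\Big)\in\partial_-W(t,x).$$
Since $x\in\Omega$, equality holds in (b). Therefore
$$\Theta'(t)\ge k(t)m(t)d^2+h(t,y(t),p)-h(t,x,p)\ge-k(t)d\ge-C\alpha^{-1/2}k(t).$$
At almost all other times $\Theta'(t)=0$. Applying (2) to $-\Theta$ gives $\Theta(t_0)\le w_1+C\alpha^{-1/2}$. Letting $\alpha\to\infty$, we conclude that $W(t_0,y(t_0))-J_{t_0}^{t_1}(y,u)\le w_1$, which is (P2). □
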